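# Optimal Placement for Coded Caching with Nonuniform Demands Can Have Exponentially Many Base-Cases and Is #P-Hard to Compute Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

Saberali, Lampe and Blake describe the optimal uncoded placement for structured clique cover delivery, with $K$ caches and $N$ files, by at most $KN+1$ base-cases that are found in polynomial time and joined by memory sharing. We ask whether such a description survives when the delivery is optimized as well. The model is unchanged: files and caches have equal sizes, and requests are independent and identically distributed. We prove two lower bounds. First, for every $K\ge3$ and $N\ge200K$, some popularity distribution has at least $2^{\lfloor N/(200K)\rfloor}$ base-cases. Second, when $K$ is part of the input, computing an optimal storage allocation, or the optimal expected rate, to polynomially many bits is #P-hard. Both results hold for uncoded placement and for unrestricted placement. The distributions we construct have one dominant file. The results concern exact or high-precision solutions and do not exclude good approximations.

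## I. Introduction

### A. Background

In coded caching [2], a server holds $N$ files and reaches $K$ caches over one broadcast link. Each cache stores $M$ files' worth of data before the requests are known. The server then sends a single coded message from which every cache recovers the file it requested. When the files have different request probabilities [4], the designer must decide how much storage each file receives so that the expected message length is smallest.

Two schemes can be run on complementary portions of the files. This is called memory sharing, and it makes the optimal rate a convex function of $M$. A complete solution therefore needs to treat only the capacities at which this function bends. Following [1], we call them *base-cases*. We study how many there can be and whether the optimal solution can be computed efficiently.

### B. Related Work

One line of work groups the files by popularity and proves approximate optimality [4], [5]. A second line fixes the structured clique cover (SCC) delivery of [3] and optimizes the placement exactly [1], [6], [7]. Saberali, Lampe and Blake [1] recognize the SCC rate as a Lovász extension. They report that at most $KN+1$ base-cases suffice, that these can be found in time $O(K^2N^2)$, and that the optimal placement has two or three file groups.¹

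The principal exact results for uncoded placement with *optimal* delivery have a similar form. For uniform demands [8], and for two files with arbitrary popularities [9], all base-cases are multiples of $1/K$. The case of two caches is solved in [10], and it also has at most $KN+1$ base-cases (Proposition 1). We know of no earlier lower bound exceeding $KN+1$ for uncoded placement, and of no hardness result for the optimal placement in this model. Hardness results for index coding take the side information as input, whereas here the designer chooses it.

We use several known ideas. Our converse starts from an entropy inequality of [11], [12], and it maximizes over orders of the requested files as in [9], [10]. Our delivery uses the leaders of [8] and combines subfiles of different replication degrees, as in [13], [14]. Encoding a linear program by short equations, with constants built by doubling, follows Průša and Werner [15]. Parametric linear programs with exponentially many breakpoints go back to Murty [16]. The one we use comes from Yarotsky's tent-map approximation of a parabola [17].

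¹ Our proofs do not use these statements. The two-group form of the base-cases cannot hold verbatim. For $K=2$, popularities $(0.1,0.9)$ and $M=3/2$, storing the popular file in both caches and splitting the other gives SCC rate $0.095$, while memory sharing between two-group placements gives at best $0.1$. The SCC problem remains solvable in polynomial time, since the ellipsoid method applies to its Lovász extension form [20].

### C. Our Contributions

We show that the kind of solution proposed in [1] does not extend to optimal delivery. The following results hold both for uncoded and for unrestricted placement.

- **Universality (Theorem 1).** Let $K\ge3$. Consider a feasible linear program in nonnegative variables, in which each constraint requires at most three variables to sum to one and each variable is constrained. Its value as a function of one variable appears, up to an affine change of coordinates, as part of an optimal memory-rate tradeoff. For fixed $K$, the library size is linear in the size of the program.
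- **Exponentially many base-cases (Theorem 2).** For $K\ge3$ and $N\ge200K$, some distribution has at least $2^{\lfloor N/(200K)\rfloor}$ base-cases. On an interval of capacities, every optimal placement for this distribution has more than $N/7$ file groups. Under uncoded placement, three is the least number of caches for which exponentially many base-cases occur.
- **Hardness (Theorem 3).** When $K$ is part of the input, computing an optimal storage allocation or the optimal rate to polynomially many bits is #P-hard under Turing reductions.

All our distributions consist of one dominant file and many rare files of nearly equal probability. The rate differences involved are exponentially small.

The mechanism is simple. The SCC rate bends only where two placement parameters are equal. An optimal delivery can XOR one subfile with the concatenation of several others, so its rate also bends where one parameter equals a *sum* of others. Small changes in the popularities hold the optimal placement on such bends, which forces the placement to carry out additions.

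Section II sets up the problem and gives the delivery algorithm. Section III proves a matching converse and shows how to steer the optimum. Sections IV and V contain the two lower bounds, and Section VI concludes.

## II. Problem Setup and Formulation of the Delivery Rate

### A. Problem Setup

**Notation.** We write $[n]=\{1,\dots,n\}$, $y^+=\max(y,0)$ and $y(S)=\sum_{n\in S}y_n$. The all-ones vector is $\mathbf 1$.

The files $W_1,\dots,W_N$ are independent uniform strings of $F$ bits. Cache $k\in[K]$ stores a function $Z_k$ of the files with at most $MF$ bits. The placement is *uncoded* if each $Z_k$ is a subset of the file bits. The entries of the demand vector $d=(d_1,\dots,d_K)$ are independent with distribution $(p_n)$. The server broadcasts a message $X_d$ of $R_dF$ bits. Cache $k$ must recover $W_{d_k}$ from $(d,X_d,Z_k)$ with error probability tending to zero as $F\to\infty$.

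Let $R^*(M)$ be the least limiting value of $\mathbb E R_d$ over all sequences of schemes. Let $R^*_{\rm u}(M)$ be the same quantity for uncoded placement. Neither definition restricts the delivery. We assume $K\ge3$ except in Proposition 1.

**Definition 1.** A capacity $M\in[0,N]$ is a *base-case* of $R^*$ (or $R^*_{\rm u}$) if that function is not affine on any subinterval of $[0,N]$ with $M$ in its interior.

These are exactly the capacities whose optimal rate cannot be obtained by memory sharing between two other capacities.

**Definition 2.** The *allocation* of a scheme is the vector with entries
$$\mu_n=\frac1{KF}\sum_{k=1}^K I(W_n;Z_k).$$
An *optimal allocation* is a limit point of the allocations of a sequence of schemes that attains the optimal rate.

For uncoded placement, $\mu_n$ is the average fraction of file $n$ held by a cache.

### B. Skewed Distributions

We call file $N$ *dominant* and the other files *rare*, and put $u_n=p_n/p_N$. The vector $u=(u_1,\dots,u_{N-1})$ determines the distribution. Throughout, $D$ ranges over the subsets of $[N-1]$ with at most $K$ elements.

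Let $D(d)$ be the set of rare files in $d$. The probability that $D(d)=D$ is $p_N^Kw_D(u)$, where
$$w_D(u)=\sum_{d:\,D(d)=D}\ \prod_{k=1}^K u_{d_k}=\sum_{B\subseteq D}(-1)^{|D\setminus B|}\,(1+u(B))^K. \tag{1}$$
Thus $w_\emptyset=1$ and $w_{\{n\}}=(1+u_n)^K-1$. Every monomial of $w_D$ is divisible by $\prod_{n\in D}u_n$, and $w_D\ge\prod_{n\in D}u_n$. If $|D|=K$, then $w_D=K!\prod_{n\in D}u_n$.

**Definition 3.** The distribution is *skewed* if, for some $0<\epsilon\le1/(20K^3N^2)$, every rare file has $u_n\in[\epsilon/2,2\epsilon]$.

### C. Delivery Algorithm

For $\mu\in[0,1]^{N-1}$ and a sequence $\sigma=(n_1,\dots,n_i)$ of distinct rare files, define
$$A_\sigma(\mu)=\sum_{j=1}^i(1-j\mu_{n_j}),\qquad \ell_D(\mu)=\max_{\sigma\text{ in }D}A_\sigma(\mu). \tag{2}$$
The maximum is over all sequences of distinct elements of $D$, including the empty sequence.

Call file $n$ *low* if $\mu_n\le1/K$ and *high* if $\mu_n\ge1-1/K$. We say that $\mu$ is *polarized* if every file is low or high. Put $x_n=\mu_n$ for a low file and $x_n=1-\mu_n$ for a high file. The dominant file is treated as high, with $x_N=0$.

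A polarized allocation is realized by the following uncoded placement. In file $n$, choose disjoint pieces $W_{n,1},\dots,W_{n,K}$ of $x_nF$ bits each. If $n$ is low, cache $k$ stores $W_{n,k}$. If $n$ is high, cache $k$ stores all of $W_n$ except $W_{n,k}$. Rounding changes lengths by $O(1)$ bits and is ignored.

**Algorithm 1 (delivery for a polarized allocation).** Let $L$ be the set of requested low files. For each $n\in L$, choose a leader $k_n$ among the caches requesting $n$. All XORs are zero-padded.

1. For each $n\in L$, send the bits of $W_n$ that lie in no piece.
2. For all $n,n'\in L$, possibly equal, and every cache $k\ne k_{n'}$ requesting $n'$, send $W_{n,k}\oplus W_{n,k_{n'}}$.
3. For each pair of distinct $n,n'\in L$, send $W_{n,k_{n'}}\oplus W_{n',k_n}$.
4. For each cache $k$ requesting a high file, let $C_k$ be the concatenation of the pieces $W_{n,k}$, $n\in L$. Split $W_{d_k,k}$ into a head of $\min(x_{d_k},x(L))F$ bits and a tail. Send the XOR of $C_k$ and the head.
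5. Send the XOR of all the tails.

**Lemma 1.** Let $\mu$ be polarized, and let $L$ and $H$ be the sets of low and high files in $D=D(d)$. Algorithm 1 serves every cache at rate
$$\ell_D(\mu)=\sum_{n\in L}(1-x_n)-\sum_{\substack{n,n'\in L\\ n<n'}}\min(x_n,x_{n'})+\Big(\max_{h\in H}x_h-x(L)\Big)^+, \tag{3}$$
where an empty maximum is zero.

*Proof.* A cache $k$ that requests a high file stores $C_k$ and all tails but its own. It therefore decodes from steps 4 and 5.

Now let cache $k$ request $n\in L$. It stores every head, so step 4 gives it $W_{n,k'}$ for every cache $k'$ requesting a high file. For each $n'\in L$, its own piece $W_{n',k}$ and step 2 give it $W_{n',k_n}$. Step 3 then gives it $W_{n,k_{n'}}$. Step 2 gives it the remaining pieces of $W_n$, and step 1 completes the file.

Sort the values $x_n$, $n\in L$, as $x_{(1)}\ge x_{(2)}\ge\cdots$. Exactly $K-|L|$ caches are not leaders, so steps 2 and 4 together cost $(K-|L|)x(L)$. Step 1 costs $|L|-Kx(L)$, and step 3 costs $\sum_j(|L|-j)x_{(j)}$. These add up to $\sum_j(1-jx_{(j)})$, which equals the first two terms on the right of (3). Step 5 costs the last term.

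It remains to evaluate (2). A high file in position $j\ge2$ contributes at most $1-2(1-1/K)<0$, and deleting it does not decrease the later terms. A low file contributes a nonnegative term in every position. Hence some maximizing sequence is $\sigma$ or $(h,\sigma)$, where $h\in H$ and $\sigma$ lists $L$ in decreasing order of $x_n$. Finally,
$$A_{(h,\sigma)}(\mu)-A_\sigma(\mu)=1-\mu_h-\mu(L), \tag{4}$$
which gives (3). ∎

## III. Formulation of the Optimal Placement Problem

### A. A Matching Converse

For $1\le M\le N$, define
$$\Phi_u(\mu)=\sum_Dw_D(u)\,\ell_D(\mu),\qquad \mathcal A_M=\Big\{\mu\in[0,1]^{N-1}:\ \sum_n\mu_n=M-1\Big\}.$$

**Lemma 2.** Let the distribution be skewed, and suppose that $\Phi_u$ has a polarized minimizer over $\mathcal A_M$. Then
$$R^*(M)=R^*_{\rm u}(M)=p_N^K\min_{\mathcal A_M}\Phi_u .$$
Every optimal allocation, for either problem, has $\mu_N=1$, and its other coordinates minimize $\Phi_u$ over $\mathcal A_M$.

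*Proof.* See Appendix A. ∎

Storing combinations of different files loses rate when a single rare file is requested. It can gain only when two or more are requested, which is much less likely. In view of Lemma 2, we omit the coordinate $\mu_N$ from now on.

### B. Cells

Fix a polarized *reference point* $\mu^\circ\in(0,1)^{N-1}$. A sequence $\sigma$ in $D$ is *tight* for $D$ if $A_\sigma(\mu^\circ)=\ell_D(\mu^\circ)$. Let $\nu_D$ be the number of tight sequences, let $\bar A_D$ be the average of their functions $A_\sigma$, and put
$$e_D=\ell_D-\bar A_D\ge0 .$$
The function $\nu_De_D$ is the sum of the nonnegative functions $\ell_D-A_\sigma$ over tight $\sigma$. Hence
$$A_{\sigma'}(\mu)-A_\sigma(\mu)\le\nu_D\,e_D(\mu)\qquad\text{for tight $\sigma$ and every $\sigma'$ in $D$.} \tag{5}$$
Note that $\bar A_{\{n\}}=1-\mu_n$, and that $\nu_D\le16$ when $|D|\le3$.

**Definition 4.** The *cell* of $\mu^\circ$ is the set $Q$ of all $\mu\in[0,1]^{N-1}$ with $e_D(\mu)=0$ for every $D$.

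Equivalently, $Q$ is the polytope in the cube on which all left sides of (5) are nonpositive.

**Lemma 3.** At $\mu^\circ$, let $h$ be a high rare file and let $L$ be a set of at most $K-1$ low files. Put $D=L\cup\{h\}$ and $s(\mu)=1-\mu_h-\mu(L)$. If $s(\mu^\circ)\ge0$, then $s\ge-\nu_De_D$ everywhere. If $s(\mu^\circ)\le0$, then $s\le\nu_De_D$ everywhere.

*Proof.* Let $\sigma$ list $L$ in decreasing order at $\mu^\circ$. By the proof of Lemma 1, $(h,\sigma)$ is tight in the first case and $\sigma$ is tight in the second. Apply (4) and (5). ∎

In particular, an equation $x_h=x(L)$ that holds at $\mu^\circ$ holds on the whole cell.

### C. Steering the Optimum into a Cell

Each rare file has one allocation and one probability. This leaves enough freedom to impose any linear objective on a cell.

**Lemma 4.** Suppose that all points of the cell $Q$ are polarized, and let $c\in\mathbb R^{N-1}$. There are a skewed distribution and constants $\alpha$, $\beta$ and $\delta>0$ such that
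$$R^*(M)=R^*_{\rm u}(M)=\alpha-\beta M+\delta\min_{\mu\in Q\cap\mathcal A_M}c\cdot\mu$$
whenever $Q\cap\mathcal A_M\neq\emptyset$. Every optimal allocation at such an $M$ lies in $Q\cap\mathcal A_M$ and attains this minimum.

*Proof.* Let $G(u)=-\sum_Dw_D(u)\nabla\bar A_D$. By (1), this polynomial map vanishes at $0$, and its Jacobian there is $K$ times the identity. For small $\epsilon>0$, the inverse function theorem gives $u=\epsilon\mathbf 1+O(\epsilon^2)$ with $G(u)=K\epsilon\mathbf 1-\epsilon^{K+1}c$. The corresponding distribution is skewed, and
$$\Phi_u(\mu)=\text{const}-K\epsilon\sum_n\mu_n+\epsilon^{K+1}c\cdot\mu+\sum_Dw_D(u)\,e_D(\mu). \tag{6}$$

Hoffman's theorem [18] bounds the distance from a point to a nonempty polyhedron by a constant times the largest constraint violation. The constant depends only on the coefficient matrix. By (5), there is therefore a $C$, independent of $M$ and $\epsilon$, such that each $\mu\in\mathcal A_M$ is within Euclidean distance $C\sum_De_D(\mu)$ of some $\mu'\in Q\cap\mathcal A_M$. Since $w_D\ge(\epsilon/2)^K$,
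$$\Phi_u(\mu)-\Phi_u(\mu')\ge\Big((\epsilon/2)^K-C\|c\|_2\,\epsilon^{K+1}\Big)\sum_De_D(\mu).$$
For small $\epsilon$, this is positive unless $\mu\in Q$. All minimizers of $\Phi_u$ over $\mathcal A_M$ thus lie in $Q$ and are polarized. Lemma 2 and (6) finish the proof. ∎

## IV. The Number of Base-Cases

### A. Embedding a Linear Program

Let $\mathcal S$ be a family of nonempty subsets of $[V]$, each of size at most three, whose union is $[V]$. Assume that
$$P=\{z\in\mathbb R^V:\ z\ge0,\ z(S)=1\text{ for all }S\in\mathcal S\}$$
is nonempty. We construct a cell that is an affine copy of $P$.

Put $T_v=2^{5Kv}$ for $v\in[V]$, $J=5KV+1$ and $\kappa=1/(K2^J)$. A *register* is one of the following affine functions of $z$, where $S\in\mathcal S$ and $\emptyset\ne S'\subseteq S$:

- the constants $2^j$ for $0\le j\le J$;
- the constants $T(S')$ and $T(S)+1$;
- the functions $T(S')+z(S')$, which we call *variable* registers.

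On $P$, every register takes values in $[1,2^J]$.

Each register has one high file and one low file, with three exceptions. Each power $2^j$ with $j<J$ has two low files, the power $2^J$ has $K$ low files, and $T_1+z_1$ has two low files. For $z\in P$, the allocation $\mu(z)$ gives $\kappa r(z)$ to each low file of register $r$ and $1-\kappa r(z)$ to its high file. It is polarized.

The powers use $15KV+K+4$ files, and each $S$ contributes at most 12 further registers. Counting the extra low file of $T_1+z_1$ and the dominant file, the library has at most
$$15KV+K+6+24|\mathcal S|\le18KV+24|\mathcal S|$$
files. We reach any larger $N$ by adding low files to the register $1$.

Because requests are independent, any $K$ files can be requested together. We must make sure that unintended combinations create no bend inside $P$. The wide spacing of the numbers $T_v$ serves this purpose.

**Lemma 5.** Let $r_0,r_1,\dots,r_k$ be registers, not necessarily distinct, with $k\le K-1$. Then $r_0-\sum_{i=1}^kr_i$ is nonnegative on all of $P$ or nonpositive on all of $P$.

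*Proof.* See Appendix B. ∎

**Theorem 1.** Let $K\ge3$, let $P$ be as above, and let $c\in\mathbb R^V$. Put $f(t)=\min\{c\cdot z: z\in P,\ z_1=t\}$. For every $N\ge18KV+24|\mathcal S|$, there are a skewed distribution on $N$ files and constants $M_0$, $\alpha$, $\beta$ and $\delta>0$ such that
$$R^*(M_0+\kappa t)=R^*_{\rm u}(M_0+\kappa t)=\alpha-\beta t+\delta f(t)$$
for every $t$ at which $f$ is defined. Every optimal allocation at this capacity equals $\mu(z)$ for a minimizer $z$ in the definition of $f(t)$.

*Proof.* Choose $z^\circ$ in the relative interior of $P$, and let $Q$ be the cell of $\mu(z^\circ)$. We show that $Q=\mu(P)$.

By Lemma 5, any two registers are ordered in the same way throughout $P$. Each minimum and maximum in (3) is therefore attained by a fixed file. By Lemma 5 again, the argument of the positive part does not change sign. Hence $\ell_D(\mu(z))$ is affine on $P$. The function $e_D(\mu(z))$ is then affine, nonnegative and zero at a relative interior point, so it vanishes on $P$. Thus $\mu(P)\subseteq Q$.

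Conversely, let $\mu\in Q$. Apply Lemma 3 to the high file of a register $r$ together with each of its low files. It shows that all these low files have a common allocation $y_r$, and that the high file has allocation $1-y_r$.

Next let $D$ consist of the $K$ low files of $2^J$. A sequence of all $K$ files and its prefix of length $K-1$ are both tight. Their difference is $1-Ky_{2^J}$, so $y_{2^J}=1/K$.

Lemma 3, applied to the two low files of $2^j$ and the high file of $2^{j+1}$, gives $y_{2^{j+1}}=2y_{2^j}$. Hence $y_r=\kappa r$ for every power $r$. Every other constant register is the sum of two distinct smaller constant registers. By Lemma 3 and induction, $y_r=\kappa r$ for these as well.

Define $z_v$ by requiring the low files of the register $T_v+z_v$ to have allocation $\kappa(T_v+z_v)$. The same induction on $|S'|$ shows that the register $T(S')+z(S')$ has $y_r=\kappa(T(S')+z(S'))$. At $z^\circ$ we have
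$$T_v+z_v\ge T_v\qquad\text{and}\qquad T(S)+z(S)=T(S)+1 .$$
By Lemma 3, these relations persist on $Q$. Hence $z\in P$ and $\mu=\mu(z)$.

The allocations of one low file and the high file of a register sum to one. The only unpaired file of a variable register is the extra low file of $T_1+z_1$. So $\mu(z)$, together with the dominant file, uses storage $M_0+\kappa z_1$ for a constant $M_0$. Finally, $c\cdot z$ is an affine function of $\mu(z)$, and Lemma 4 applies. ∎

### B. An Exponential Lower Bound

**Theorem 2.** Let $K\ge3$, $N\ge200K$ and $m=\lfloor N/(200K)\rfloor$. There are a skewed distribution on $N$ files and an interval $I$ of capacities with the following properties.

1. On $I$, the functions $R^*$ and $R^*_{\rm u}$ coincide and have exactly $2^m$ linear pieces. Each of them has at least $2^m$ base-cases in $[0,N]$.
2. For each $M\in I$, the optimal allocation is unique and takes more than $N/7$ distinct values.
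3. As $M$ increases through $I$, the optimal allocation of one file rises and falls $2^{m-1}$ times.

*Proof.* Take variables $t_i,\bar t_i$ for $0\le i\le m$, with $z_1=t_0$, and impose $t_i+\bar t_i=1$. For $i\in[m]$, take further variables $y_i,y_i',s_i,s_i'$ and impose
$$y_i+s_i+\bar t_{i-1}=1,\quad y_i'+s_i+\bar t_{i-1}=1,\quad y_i+s_i'+t_{i-1}=1,\quad y_i+y_i'+\bar t_i=1 .$$
Here $V=6m+2$ and $|\mathcal S|=5m+1$, so
$$18KV+24|\mathcal S|\le K(148m+44)\le N .$$
The equations give $y_i=y_i'=t_i/2$, and all variables are determined by $t_0,\dots,t_m$. Nonnegativity is equivalent to
$$0\le t_0\le1,\qquad 0\le t_i\le\tau(t_{i-1}),\qquad\text{where }\tau(t)=2\min(t,1-t).$$

Choose the objective $c\cdot z=-\sum_{i=1}^m4^{-i}t_i$ and write $f=-\varphi_m$. Then $\varphi_0=0$ and
$$\varphi_m(t)=\tfrac14\max_{0\le s\le\tau(t)}\big(s+\varphi_{m-1}(s)\big).$$
We claim that $\varphi_m$ is the piecewise linear interpolant of $t(1-t)$ at the multiples of $2^{-m}$. This holds for $m=0$. If it holds for $m-1$, then all slopes of $\varphi_{m-1}$ exceed $-1$, so the maximum is attained only at $s=\tau(t)$. The map $\tau$ sends each dyadic interval of length $2^{-m}$ affinely onto one of twice that length. Moreover, $\frac14(s+s(1-s))=t(1-t)$ when $s=\tau(t)$. This proves the claim.

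Thus $f$ has exactly $2^m$ pieces on $[0,1]$, and its unique minimizer has $t_i=\tau(t_{i-1})$ for all $i\in[m]$. Apply Theorem 1 and let $I=[M_0,M_0+\kappa]$. The $2^m-1$ interior breakpoints and the capacity $0$ are base-cases, which proves part 1.

The low and high files of the powers receive $2(J+1)>60Km>N/7$ distinct allocations, which proves part 2. For part 3, take the low file of the register $T_v+z_v$ with $z_v=t_m$. The $m$-fold iterate of $\tau$ has $2^{m-1}$ peaks. ∎

Under uncoded placement, three caches are necessary. This follows quickly from the solution in [10].

**Proposition 1.** For $K=2$ and every distribution, $R^*_{\rm u}$ has at most $2N+1$ base-cases.

*Proof.* Let $y^n_s$ be the fraction of file $n$ stored in exactly $s$ caches. By [10], $R^*_{\rm u}(M)$ is the minimum of
$$\mathbb E\Big[\sum_{n\in\{d_1,d_2\}}y_0^n+\tfrac12\max\big(y_1^{d_1},y_1^{d_2}\big)\Big]$$
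subject to $\sum_n(y_1^n/2+y_2^n)\le M$. Draw $\theta$ uniformly from $[0,1)$. Split file $n$ between the caches if $\theta<y^n_1$, store it in both if $y^n_1\le\theta<y^n_1+y^n_2$, and leave it uncached otherwise. This preserves both the rate and the storage on average. So $R^*_{\rm u}$ is the lower convex envelope of finitely many points whose storage values are multiples of $1/2$. ∎

## V. Hardness of Computing the Optimal Solution

**Theorem 3.** Let the input consist of a rational distribution on $N$ files, an integer $K\le N$, a rational capacity $M$, and an integer $b$ in unary. For each of $R^*$ and $R^*_{\rm u}$, the following tasks are #P-hard under polynomial-time Turing reductions, even for skewed distributions:

1. computing a vector within $2^{-b}$, in every coordinate, of an optimal allocation;
2. computing the optimal rate within $2^{-b}$.

We reduce from counting the perfect matchings of a bipartite graph, which is #P-complete [19]. We vary the popularity of one file. Its optimal allocation stays at a certain value over a range of popularities, and the length of that range reveals the number of matchings.

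### A. Construction of the Library

Take a bipartite graph with $q\ge3$ vertices on each side, labelled $0,\dots,2q-1$, and with at least one edge. Let $\Pi$ be its number of perfect matchings. Put $K=q+1$ and $T=2^{2q}-1$.

In this section the registers are the integers $2^0,\dots,2^{2q}$, together with $2^i+2^j$ for each edge $\{i,j\}$. Let $m$ be their number and $\Sigma$ their sum, so that $\Sigma\ge2(T+1)$. Each register has two low files and one high file. There is one more high rare file, called the *probe* and denoted by $*$. Thus $N=3m+2$. We set $M=m+2+1/K$.

The *value* of a set of low files is the sum of their registers. The number $T$ has $2q$ binary ones. A sum of at most $2q$ powers of two has that many ones only if there are exactly $2q$ powers and they are distinct. Consequently:

> **(M)** A set of at most $q$ low files has value $T$ if and only if it consists of one low file for each edge of a perfect matching. There are $2^q\Pi$ such sets.

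Let $T_0$ be the largest value below $T$ of a set of one or two low files. Define
$$\kappa(\xi)=\frac{\xi+1/K}{\Sigma},\qquad \xi_t=\frac{t}{K(\Sigma-t)}\quad(0\le t\le T+1).$$
Then
$$\xi-t\kappa(\xi)=(1-t/\Sigma)(\xi-\xi_t),\qquad \xi_{t+1}-\xi_t\ge\frac1{K\Sigma}. \tag{7}$$

Let $\mu(\xi)$ give $r\kappa(\xi)$ to the low files of register $r$, $1-r\kappa(\xi)$ to its high file, and $1-\xi$ to the probe. Consider the segment
$$\Gamma=\{\mu(\xi):\ \xi_{T_0}\le\xi\le\xi_{T+1}\}.$$
Its points lie in $\mathcal A_M$. They are polarized because $(T+1)\kappa(\xi_{T+1})=\xi_{T+1}\le1/K$.

By (3) and (7), $\ell_D$ can bend along $\Gamma$ only if $D$ contains the probe. It can then bend only at a point $\xi_t$, where $t$ is the register of another high file of $D$ or the value of the low files of $D$. By (M) and the choice of $T_0$, every $\ell_D$ with $|D|\le3$ is affine on $\Gamma$.

We write $O^*(y)$ for a quantity bounded in absolute value by $N^{CN}y$, where $C$ is an absolute constant that does not depend on the choice of $\epsilon$. We take $\epsilon=N^{-2C'N}$ for a sufficiently large absolute integer $C'$. This number has polynomial bit length.

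**Lemma 6.** One can compute in polynomial time a rational vector $\hat u$ with the following properties. For $|\theta|\le\epsilon^{7/2}$, let $u(\theta)$ be obtained by adding $\theta$ to the probe coordinate of $\hat u$.

1. Every coordinate of $u(\theta)$ equals $\epsilon+O^*(\epsilon^2)$. In particular, the distribution is skewed.
2. Every minimizer of $\Phi_{u(\theta)}$ over $\mathcal A_M$ lies in $\Gamma$.
3. All slopes of $\xi\mapsto\Phi_{\hat u}(\mu(\xi))$ along $\Gamma$ are $O^*(\epsilon^4)$.

*Proof.* See Appendix C. ∎

### B. The Reduction

*Proof of Theorem 3.* Write $\phi(\theta,\xi)=\Phi_{u(\theta)}(\mu(\xi))$. By Lemmas 2 and 6, the optimal rate is $p_N^K\min_\xi\phi(\theta,\xi)$. Every optimal allocation gives the probe $1-\xi$ for a minimizer $\xi$.

The derivative of $w_D$ with respect to $u_*$ is $K+O^*(\epsilon)$ for $D=\{*\}$, and it is $O^*(\epsilon)$ for every other $D$. Since $\ell_{\{*\}}=\xi$,
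$$\partial_\theta\phi(\theta,\xi)=K\xi+O^*(\epsilon). \tag{8}$$

Let $g_-(\theta)$ and $g_+(\theta)$ be the slopes of $\phi(\theta,\cdot)$ on $[\xi_{T-1},\xi_T]$ and $[\xi_T,\xi_{T+1}]$. The same calculation gives $g_\pm'(\theta)=K+O^*(\epsilon)$, and Lemma 6 gives $g_\pm(0)=O^*(\epsilon^4)$. Hence $g_\pm$ has a unique zero $\theta_\pm$ in the permitted range, and $\theta_\pm=O^*(\epsilon^4)$.

The sets $D$ for which $\ell_D$ bends at $\xi_T$ consist of the probe and one of the sets in (M). They have $K$ elements, so $w_D=K!\,\epsilon^K(1+O^*(\epsilon))$. By (7), the slope of each such $\ell_D$ jumps by $1-T/\Sigma$. Therefore
$$g_+(\theta)-g_-(\theta)=(1-T/\Sigma)\,K!\,2^q\,\Pi\,\epsilon^K\big(1+O^*(\epsilon)\big).$$
Evaluate this at $\theta_-$ and apply the mean value theorem to $g_+$. We obtain
$$\theta_--\theta_+=(1-T/\Sigma)\,q!\,2^q\,\epsilon^K\big(\Pi+O^*(\epsilon)\big). \tag{9}$$
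Put $\zeta=\epsilon^{K+1}$. If both zeros are known within $4\zeta$, then (9) determines $\Pi$ by rounding.

We locate $\theta_-$ by bisection, starting from the interval $|\theta|\le\epsilon^{7/2}/2$. The procedure for $\theta_+$ is the same, with $T+1$ in place of $T$. By convexity, every minimizer is at least $\xi_T$ when $\theta<\theta_-$, and at most $\xi_{T-1}$ when $\theta>\theta_-$. Let $\bar\xi$ be the midpoint of these two values. By (7), an error of $O^*(\epsilon)$ is less than half their distance.

An oracle for task 1 gives a number $\hat\xi$ within $\epsilon$ of a minimizer at $\theta$. If $\hat\xi<\bar\xi$, then $\theta_-\le\theta$. Otherwise $\theta_-\ge\theta$.

With an oracle for task 2, query the optimal rates at $\theta$ and $\theta+\zeta$ to accuracy $\epsilon\zeta$. These give, up to an error $O(\epsilon)$, the number
$$\hat\xi=\frac{\min_\xi\phi(\theta+\zeta,\xi)-\min_\xi\phi(\theta,\xi)}{K\zeta}.$$
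Let $\xi'$ and $\xi''$ be minimizers at $\theta$ and $\theta+\zeta$. By (8),
$$\xi''-O^*(\epsilon)\le\hat\xi\le\xi'+O^*(\epsilon).$$
If the computed number is below $\bar\xi$, then $\theta_-\le\theta+\zeta$. Otherwise $\theta_-\ge\theta$.

In either case, $O(K\log(1/\epsilon))$ steps give an interval of length at most $4\zeta$ that contains $\theta_-$. All queries and accuracies have polynomial bit length. ∎

## VI. Conclusion

A polynomial-size list of base-cases cannot describe the optimal tradeoff of coded caching with nonuniform demands. Three caches already allow exponentially many base-cases and linearly many file groups. When the number of caches is part of the input, an exact polynomial-time placement algorithm would count perfect matchings in polynomial time. These conclusions hold whether or not the placement is required to be uncoded. They leave open the number of base-cases for specific laws such as Zipf, and the computational complexity for a fixed number of caches.

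## Appendix A: Proof of Lemma 2

Lemma 1 gives $R^*(M)\le R^*_{\rm u}(M)\le p_N^K\min_{\mathcal A_M}\Phi_u$. For the converse, consider any scheme with allocation $(\mu_n)_{n\in[N]}$. Put
$$\Delta=M-\sum_{n=1}^N\mu_n,\qquad\eta=1-\mu_N .$$
Let $W_{-n}$ denote all files except $W_n$. Independence of the files gives $\sum_nI(W_n;Z_k)\le MF$, so $\Delta\ge0$. It also gives $H(Z_k\mid W_{-n})\le MF-\sum_{n'\ne n}I(W_{n'};Z_k)$. Averaging over $k$,
$$\frac1K\sum_kH(Z_k\mid W_{-n})\le(\mu_n+\Delta)F. \tag{10}$$

Suppose that caches $k_1,\dots,k_i$ request distinct files $n_1,\dots,n_i$ in $d$. Let $Y_j=(Z_{k_1},\dots,Z_{k_j},W_{n_1},\dots,W_{n_{j-1}})$. Decodability and Fano's inequality give
$$H(X_d\mid Y_j)\ge H(W_{n_j}\mid Y_j)+H(X_d\mid Y_j,W_{n_j})-o(F).$$
Iterating yields the inequality of [11, Lemma 2],
$$R_dF\ge\sum_{j=1}^iH(W_{n_j}\mid Y_j)-o(F). \tag{11}$$
The first term equals $F-I(W_{n_1};Z_{k_1})$. For $j\ge2$, conditioning on all other files shows that the $j$th term is at least $F-\sum_{j'\le j}H(Z_{k_{j'}}\mid W_{-n_j})$.

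Let $D=D(d)$ be nonempty, and choose $(n_1,\dots,n_i)$ to attain $\ell_D(\mu)$. Average (11) over all permutations of the entries of $d$. The permuted demand vectors have equal probability, and each $k_j$ becomes uniform on $[K]$. By (10), their average rate is at least $\ell_D(\mu)-o(1)$ if $|D|=1$, and at least $\ell_D(\mu)-K^2\Delta-o(1)$ if $|D|\ge2$. If $D$ is empty, the same argument with the dominant file gives $\eta-o(1)$.

Now take a sequence of schemes with limiting expected rate $R$, and pass to any subsequence along which the allocations converge. Write $\omega_i=\sum_{|D|\ge i}w_D$. The limiting allocation satisfies
$$p_N^{-K}R\ge\Phi_u(\mu)+\eta-K^2\omega_2\Delta. \tag{12}$$

Its rare coordinates sum to $M-1+\eta-\Delta$. Each $\ell_D$ is nonincreasing and $K$-Lipschitz in each coordinate, and $\ell_{\{n\}}=1-\mu_n$. Put $a=\min_nw_{\{n\}}$.

- If $\Delta\ge\eta$, raise coordinates by a total of $\Delta-\eta$ to reach $\mathcal A_M$. This lowers $\Phi_u$ by at least $a(\Delta-\eta)$.
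- If $\Delta<\eta$, lower coordinates by a total of $\eta-\Delta$ to reach $\mathcal A_M$. This raises $\Phi_u$ by at most $K\omega_1(\eta-\Delta)$.

Since $a\le K\omega_1$, both cases give $\Phi_u(\mu)\ge\min_{\mathcal A_M}\Phi_u+a\Delta-K\omega_1\eta$. Hence
$$p_N^{-K}R\ge\min_{\mathcal A_M}\Phi_u+(a-K^2\omega_2)\Delta+(1-K\omega_1)\eta. \tag{13}$$

For a skewed distribution, $a\ge K\epsilon/2$ and
$$\omega_i\le\sum_{j\ge i}\binom Kj(2N\epsilon)^j\le2(2KN\epsilon)^i .$$
So $K^2\omega_2\le8K^4N^2\epsilon^2<K\epsilon/2$ and $K\omega_1\le4K^2N\epsilon<1$. Both coefficients in (13) are positive, which proves the formula for the rate. If $R$ is optimal, then (13) forces $\Delta=\eta=0$, and (12) shows that $\mu$ minimizes $\Phi_u$ over $\mathcal A_M$. ∎

## Appendix B: Proof of Lemma 5

Write $r_i=I_i+z(S_i)$, where $I_i$ is an integer and $S_i=\emptyset$ for a constant register. On $P$ we have $0\le z(S_i)\le1$. Let $\gamma=I_0-\sum_{i\ge1}I_i$, and let $m_v$ be the number of indices $i\ge1$ with $v\in S_i$. The expression in the lemma is
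$$E=\gamma+z(S_0)-\sum_{i\ge1}z(S_i)=\gamma+z(S_0)-\sum_vm_vz_v .$$
If $\gamma\le-1$, or if $\gamma=0$ and $S_0=\emptyset$, then $E\le0$. If $\gamma\ge K-1$, or if $\gamma\ge0$ and all $m_v$ vanish, then $E\ge0$. Assume that none of these cases occurs.

The integer
$$Y=I_0-\gamma-\sum_vm_vT_v$$
is the sum of the constant registers among $r_1,\dots,r_k$. Each of them has at most four binary ones, and the number of ones is subadditive. So $Y$ is nonnegative and has fewer than $4K$ ones. It follows that
$$Y\not\equiv-y\pmod{2^{j+4K}}\qquad\text{for all integers }j\ge0\text{ and }0<y\le2^j, \tag{14}$$
since such a congruence would make the digits $j,\dots,j+4K-1$ of $Y$ all equal to one.

Some $m_v$ is positive, so $I_0\ge T_1=2^{5K}$. Hence $I_0\equiv b\pmod{2^{5K}}$, where $b=1$ if $r_0$ has the form $T(S)+1$ and $b=0$ otherwise. If $\gamma>b$, then (14) fails with $j=K$ and $y=\gamma-b$. Thus $\gamma\le b$.

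Two cases remain. Either $\gamma=1$ and $r_0=T(S)+1$, or $\gamma=0$ and $r_0=T(S)+z(S)$ with $S=S_0$. In both cases,
$$Y=\sum_v(\chi_v-m_v)T_v,$$
where $\chi$ is the indicator vector of $S$.

Suppose that some coefficient is negative, and let $v$ be the least index of such a coefficient. The earlier coefficients are $0$ or $1$, so their terms sum to less than $T_v$. Therefore $Y\equiv-y\pmod{2^{5K}T_v}$ for some $0<y\le KT_v$. This contradicts (14) with $2^j=2^KT_v$.

So $m_v\le\chi_v$ for all $v$, and $\sum_vm_vz_v\le z(S)\le1$. In both remaining cases this gives $E\ge0$. ∎

## Appendix C: Proof of Lemma 6

Use $\mu^\circ=\mu(\xi_T)$ as the reference point of Section III-B. For $|D|\le3$, the functions $\bar A_D$ can be found in polynomial time. By the second formula in (1), the map
$$G_3(u)=-\sum_{|D|\le3}w_D(u)\nabla\bar A_D$$
can be evaluated in polynomial time. Write $G_3(u)=K(u+\Psi(u))$. The polynomial map $\Psi$ has no terms of degree below two. On $\|u\|_\infty\le2\epsilon$, it is therefore $O^*(\epsilon^2)$ and has Lipschitz constant $O^*(\epsilon)$.

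Set $u^0=\epsilon\mathbf 1$ and $u^{i+1}=\epsilon\mathbf 1-\Psi(u^i)$. Then $u^{i+1}-u^i=O^*(\epsilon^{i+2})$ for $i=0,1,2$. Take $\hat u=u^2$, which has polynomial bit length. Part 1 follows, and
$$G_3(\hat u)=K\epsilon\mathbf 1+O^*(\epsilon^4),\qquad G_3(u(\theta))=K\epsilon\mathbf 1+O^*(\epsilon^{7/2}). \tag{15}$$

Decompose
$$\Phi_u=\sum_{|D|\le3}w_D\bar A_D+\sum_{|D|\le3}w_De_D+\sum_{|D|\ge4}w_D\ell_D . \tag{16}$$
The first sum has gradient $-G_3(u)$, and the third has Lipschitz constant $O^*(\epsilon^4)$. For $|D|\le3$, the function $e_D$ is affine and nonnegative on $\Gamma$ and vanishes at the interior point $\mu^\circ$. So the second sum vanishes on $\Gamma$. Since $\sum_n\mu_n$ is constant on $\Gamma$, part 3 follows from (15).

For part 2, let $\mu\in\mathcal A_M$ and $\rho=\sum_{|D|\le3}e_D(\mu)$. We first show that $\mu$ is within $O^*(\rho)$ of $\Gamma$. By Lemma 3, each of the following relations $1-\mu_h=\mu(L)$ holds up to an error of $16\rho$:

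- $h$ is the high file of a register, and $L$ is one of its low files;
- $h$ is the high file of $2^{j+1}$, and $L$ consists of the two low files of $2^j$;
- $h$ is the high file of an edge register $2^i+2^j$, and $L$ consists of a low file of $2^i$ and a low file of $2^j$.

Let $\kappa'$ be the allocation of a low file of the register $1$. At each of the $2q$ doublings, the error at most doubles and increases by $O(\rho)$. Hence the low files of each register $r$ have allocation $r\kappa'+O^*(\rho)$, and its high file has allocation $1-r\kappa'+O^*(\rho)$. Put $\xi=1-\mu_*$. The storage equation gives $\kappa'=\kappa(\xi)+O^*(\rho)$, so $\mu=\mu(\xi)+O^*(\rho)$.

Apply Lemma 3 to the probe twice: once with a set of at most two low files of value $T_0$, and once with a low file of $2^{2q}=T+1$. This gives
$$T_0\,\kappa(\xi)-O^*(\rho)\le\xi\le(T+1)\,\kappa(\xi)+O^*(\rho).$$
By (7) and $1-t/\Sigma\ge1/2$, the number $\xi$ is within $O^*(\rho)$ of $[\xi_{T_0},\xi_{T+1}]$. So there is $\mu'\in\Gamma$ with $\mu-\mu'=O^*(\rho)$. In particular, $\rho>0$ if $\mu\notin\Gamma$.

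Finally, $\mu$ and $\mu'$ have the same coordinate sum. By (15) and (16),
$$\Phi_{u(\theta)}(\mu)-\Phi_{u(\theta)}(\mu')\ge\big((\epsilon/2)^3-O^*(\epsilon^{7/2})\big)\rho ,$$
which is positive when $\mu\notin\Gamma$. This proves part 2. ∎
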